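\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\eps{\varepsilon}
\newcommand\ls{\log^{*}}
\DeclareMathOperator\arsinh{arsinh}
\DeclareMathOperator\Ram{Ram}
\newcommand\condition[2]{\par\smallskip\noindent\textup{#1}\quad\textit{#2}.\ }
\newcommand\remarks{\par\bigskip\noindent\textit{Remarks}\par}

\begin{document}

\begin{center}
\hrule\vskip6mm
\textbf{RATING METHODS THAT ARE CONTINUOUS UNIFORMLY\\
IN THE NUMBER OF OPTIONS MUST CHAIN}
\par\medskip Claude. Autonomous unpublished manuscript
\vskip6mm\hrule
\end{center}

\begin{abstract}
A rating method turns a matrix of paired-comparison margins into a strongly
transitive one. It is shown that no such method has both of the following
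properties: a modulus of continuity, in the maximum norm, that does not depend on
the number $N$ of options; and a fixed positive margin between options of very
different strengths whenever the data follow exactly the model of Zermelo, Bradley
and Terry, with strengths of unrestricted range. No condition of symmetry,
monotonicity, majority or clone consistency is assumed. The obstruction is of Ramsey
type: the best Lipschitz constant of a retraction onto the strongly transitive
matrices lies between constant multiples of $\log\ls N$ and $12^{\ls N}$. So it
tends to infinity, but more slowly than any iterate of the logarithm. If exact
copies of an option are required to have no effect, it is at least of order
$\log N$. Likewise, no seriation method that fixes the truncated line metrics is
continuous uniformly in $N$.

\medskip\noindent
\textbf{AMS subject classifications:} \textit{05D10, 91B12, 91B14, 91C15, 91C20.}
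\end{abstract}
\hrule\bigskip

The paired comparisons that result from a vote seldom fit on a line, and a rating
method has to make them fit. Rosa Camps, Xavier Mora and Laia Saumell
\cite{cms,cms2} treated this operation as a projection of the matrix of paired
comparisons onto a set of well-behaved matrices, and they insisted on its being
continuous. Without continuity, the distance between two rates says little about how
close the contest was.

Their work combines two tools with opposite virtues. The first one is their
\textbf{CLC projection}, which builds upon Markus Schulze's method of paths
\cite{sc}. For complete votes its continuity does not deteriorate at all as the
number of options grows. In exchange, it suffers from \textbf{chaining}: if two
options are joined by a succession of close contests, it can leave them almost tied,
although one of them crushes the other and the data are perfectly consistent. The
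second tool is the \textbf{method of strengths}, introduced in 1929 by Ernst Zermelo
\cite{ze,bt}. It recovers the strengths exactly when the data follow its model,
however crowded the field may be.

This raises the question of whether some method has both virtues. We will see that
the answer is negative. Chaining is shared by every method whose continuity is
uniform in the number of options. We will see also that this is only barely true:
one can leave all strongly transitive data untouched at the price of a Lipschitz
constant that grows extraordinarily slowly.

The same question arises in cluster analysis. The single-link method, which is the
symmetric relative of the CLC projection, is continuous \cite{js}, and it is so
uniformly in the number of objects \cite{cm}. Continuous retractions onto tree
metrics are studied in \cite{ms}. For seriation there are algorithms that find a
Robinson matrix near the data \cite{cs,gj}, and for paired comparisons there is a
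statistical theory of strongly transitive estimates \cite{sh}. These results bound
the error of a fit, whereas we are concerned with how the fit varies with the data.
A lack of uniform continuity has been noticed for particular ratings, such as those
based upon game-theoretic equilibria \cite{ai}. We know of no earlier result of this
kind that covers all rating methods, or all seriation methods.

Several of our tools come from elsewhere. Ramsey's theorem has been used to make a
procedure blind to labels by Linial \cite{li}, Kalton \cite{ka}, and Alon, Livni,
Malliaris and Moran \cite{al}. The invariance of the integer part of a difference
under lifted homeomorphisms of the circle is classical \cite{gh}. The recursion of
Lemma~\ref{interior} is a deterministic version of one devised by Bun, Nissim,
Stemmer and Vadhan \cite{bn} for differential privacy.

\medskip
Section 1 states the problem and the results, and section 2 explains the ideas.
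Section 3 fixes the notation and shows what can be done in a stable way. Sections
4--6 prove the impossibility and the lower bounds, and section 7 deals with
seriation. Sections 8--9, which are independent of sections 4--7, construct the
retraction.

\section{Statement of the problem and of the results}

\paragraph{1.1}
Let $A$ be a set of $N$ options. A complete vote is summarized by its
\textbf{margins}: $m_{xy}$ is the fraction of voters who prefer $x$ to $y$ minus the
fraction who prefer $y$ to $x$. We denote by $\Gamma_N$ the set of antisymmetric
$N\times N$ matrices with entries in $[-1,1]$, with the norm
$\|m\|=\max|m_{xy}|$. Altering a fraction $\theta$ of the ballots moves $m$ by at
most $2\theta$.

We say that $m$ is \textbf{strongly transitive} when its rows form a chain: for any
$x,y$, either $m_{xz}\ge m_{yz}$ for all $z$, or $m_{xz}\le m_{yz}$ for all $z$.
These matrices form a set $\Sigma_N$. This is the pattern of growth asked of the
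projected margins in \cite[\S\,2.6]{cms}, and it is the strong stochastic
transitivity of \cite{sh}.

By a \textbf{method} we mean any sequence of mappings $P:\Gamma_N\to\Sigma_N$, one
for each $N$. This covers every procedure that derives rates $r_x$ from the margins.
In fact, if higher rates are better, it suffices to put $(Pm)_{xy}=G(r_x-r_y)$,
where $G:\R\to[-1,1]$ is any odd non-decreasing function. For instance, $Pm$ can be
the matrix of margins that the rates predict.

A \textbf{response function} is a continuous, odd and non-decreasing function
$F:\R\to[-1,1]$ that does not vanish identically. Given \textbf{strengths}
$u\in\R^A$, we write $F[u]$ for the matrix $(F(u_x-u_y))$, which belongs to
$\Sigma_N$. Zermelo's model, with strengths on a logarithmic scale, is the case
$F(s)=\tanh(s/2)$.

\paragraph{1.2}
We will consider the following conditions.

\condition{A}{Stability}
There is a non-decreasing function $\omega$, with $\omega(s)\to0$ as $s\to0$, such
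that $\|Pm-Pm'\|\le\omega(\|m-m'\|)$ for all $N$ and all $m,m'$.

\condition{B}{Discrimination, for a given $F$}
There are $c,\ell>0$ such that, for all $N$ and all $u$, having $u_x-u_y\ge\ell$
implies $(PF[u])_{xy}\ge c$.

\condition{C}{Retraction}
$Pm=m$ whenever $m\in\Sigma_N$.

\condition{D}{Copy invariance}
For every surjection $\pi$ between sets of options, the matrix $(m_{\pi x,\pi y})$
is sent to $((Pm)_{\pi x,\pi y})$.

\medskip\noindent
A method that fails B will be said to \textbf{chain}. Condition B is very weak,
since $\ell$ may be huge and $c$ tiny. It follows from C for every $F$. Condition D
says that neither the names of the options nor the presence of exact copies has any
effect.

\paragraph{1.3}
The main result is that \emph{A and B are incompatible, whatever the response
function} (Theorem~\ref{main}). This remains true if the method has to deal only
with data that lie within a prescribed distance of the model. If $|F|\le1/3$, it
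remains true for methods that accept only the margins of distributions of strict
rankings. In particular, no stable method on such margins fixes all the strongly
transitive ones.

Let $L(N)$ be the least Lipschitz constant of a retraction of $\Gamma_N$ onto
$\Sigma_N$. Let $\ls N$ be the number of times that $\log_2$ must be applied to $N$
in order to reach a value not exceeding~1. Theorems \ref{lower} and \ref{upper} give
absolute constants $c_1,C_1>0$ such that, for all large $N$,
\begin{equation}\label{bounds}
c_1\log\ls N\;\le\;L(N)\;\le\;C_1\,12^{\ls N}.
\end{equation}
Under condition D the lower bound rises to $c_1\log N$. Finally,
Theorem~\ref{seriation} shows that no stable method of seriation fixes the metrics
of the form $\min(1,|u_x-u_y|)$.

\paragraph{1.4}
Two features of the statement are essential. First, B puts no bound on the range of
the strengths. If that range is known to be at most $W$, Zermelo's strengths are
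recovered, up to an additive constant, by $\max_zF^{-1}(m_{xz})$. After truncating
the margins at $\pm F(W)$, this formula has a Lipschitz constant that depends only
on $W$. Second, the output has the kind of transitivity that a rating provides. A
weaker kind can be enforced in a stable way (Proposition~\ref{stable}).

\section{Heuristic outline}

\paragraph{2.1}
Place the options densely on a line, and let the margin of $x$ over $y<x$ depend
only on the integer part of $x-y$. If the unit of length is small on the scale of
strengths, these data are close to the model. However, they have acquired many
symmetries: they are preserved by every increasing bijection $g$ such that
$g(x+1)=g(x)+1$.

Take now two copies of this line and slide one along the other. We interpolate
linearly between integer displacements, so the symmetries are kept. At some moment
the point $0$ of the moving copy must be tied with the point $1/4$ of the fixed one.
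There is a symmetry that fixes $0$ and sends $1/4$ to $1/2$. If the method respects
it, then $1/4$ and $1/2$ are tied with the same option, and therefore with each
other. By translation, this tie spreads along the whole line.

\paragraph{2.2}
This argument meets two difficulties. The first one is that finite sets have no such
symmetries. We will round off the steps logarithmically and let the line fade out at
its ends, so that a finite grid has them approximately (\S\,4). The second one is
that a method need not respect any symmetry. It may use the names of the options, or
the number of copies of each. Ramsey's theorem will provide an assignment of names
and copies for which this information is useless (\S\,5).

\paragraph{2.3}
For a moderate number of options the names are indeed useful. By looking at the
names that occur around it, each option can choose a nearby landmark, in such a way
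that similar options make few different choices (\S\,8). The landmarks give a height
function whose local differences vary slowly with the data. The retraction makes the
margins monotone with respect to this height (\S\,9).

\section{Some notation. Two stable constructions}

We write $s^+=\max(s,0)$, and $\langle s\rangle_a^b$ for the point of $[a,b]$
nearest to $s$. All norms are maximum norms. The \textbf{excess} of $x$ over $y$ in
a matrix $m$ is
\[
\delta_m(x,y)=\max_z\,(m_{xz}-m_{yz})^+ .
\]
It satisfies the triangle inequality and it is 2-Lipschitz in $m$. One has
$m\in\Sigma_N$ if and only if $\min(\delta_m(x,y),\delta_m(y,x))=0$ for all $x,y$.

For $x\ne y$, let $m^*_{xy}$ be the maximum, over all paths from $x$ to $y$, of the
least margin along the path. Put $\mu_{xy}=(m^*_{xy}-m^*_{yx})/2$. A total order
$\succ$ is called admissible when $x\succ y$ implies $\mu_{xy}\ge0$. The CLC
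projection is the antisymmetric matrix given, for $x\succ y$, by
\begin{equation}\label{clc}
m^\pi_{xy}=\max_{x\succeq z\succ y}\ \min_{p\succeq z\succ q}\ \mu_{pq}.
\end{equation}
An admissible order always exists, the result does not depend on it, and
$m^\pi\in\Sigma_N$ \cite[Corollary 8.3, Theorems 9.2 and 9.3]{cms}.

The next proposition serves only to put our results in context. Its second part
rests on an observation of Orlovsky \cite{or}.

\begin{proposition}\label{stable}
\textup{(a)} The CLC projection is $1$-Lipschitz and copy invariant.

\textup{(b)} The formula $p_{xy}=(m^*_{xy})^+-(m^*_{yx})^+$ gives a $2$-Lipschitz
retraction of $\Gamma_N$ onto the set of matrices $p$ that satisfy
$p^+_{xz}\ge\min(p^+_{xy},p^+_{yz})$ for all $x,y,z$.
\end{proposition}

\begin{proof}
Part (a). Both $\mu$ and the right-hand side of (\ref{clc}), for a fixed order, are
1-Lipschitz. Since $\mu$ is piecewise linear, every segment in $\Gamma_N$ splits
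into finitely many closed pieces, each of which has a common admissible order. This
gives the Lipschitz bound. Adding copies does not alter $\mu$ between different
originals, and $\mu$ vanishes between copies of the same one. So it suffices to use
in (\ref{clc}) an admissible order that keeps copies together.

Part (b). The numbers $b_{xy}=(m^*_{xy})^+$ are 1-Lipschitz and they satisfy
$b_{xz}\ge\min(b_{xy},b_{yz})$ for distinct $x,y,z$. They coincide with $m^+_{xy}$
if the latter satisfy this inequality. Assume $p_{xy},p_{yz}>0$. If
$b_{xy}\le b_{yz}$, then $b_{xz}\ge b_{xy}$, and $b_{yx}\ge\min(b_{yz},b_{zx})$
forces $b_{zx}\le b_{yx}$. Hence $p_{xz}\ge p_{xy}$. In the opposite case one gets
$p_{xz}\ge p_{yz}$ in the same way.
\end{proof}

\section{The staircase}

In sections 4--7, $T$ and $K$ are integers not less than 4, and
\[
\eta=\frac1{TK},\quad M=T^2K,\quad Q=M^2K+T,\quad
w(x)=\frac2T\,e^{-|x|/M},\quad \varphi(x)=\int_0^xw .
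\]
The number $\varphi(x)$ will be the strength of an option placed at $x$.

A \textbf{deformation} is an increasing bijection $g:\R\to\R$ such that
\[
g(x+1)=g(x)+1,\qquad |g(x)-x|\le T,\qquad
\frac12\le\frac{g(x)-g(y)}{x-y}\le2\quad(x\ne y).
\]
Two real numbers are called \textbf{close} if they differ by at most $2^{-K}$, or
both are at least $M^2K$, or both are at most $-M^2K$.

\begin{lemma}\label{stair}
There is an antisymmetric function $a:\R^2\to\R$, non-decreasing in its first
argument, with the following properties:

\textup{(a)} $|a(x,y)-\arsinh(\varphi(x)-\varphi(y))|\le2/T$.

\textup{(b)} $|a(gx,gy)-a(x,y)|\le3\eta$ for every deformation $g$.

\textup{(c)} $|a(x,y)-a(x',y)|\le4\eta$ whenever $x$ and $x'$ are close.
\end{lemma}

\begin{proof}
Let $\nu$ be the odd function defined by
\[
\nu(s)=j+\min\Big(1,\ \frac1K\log_2\frac1{j+1-s}\Big)
\qquad\text{for } j\le s<j+1,\quad j=0,1,2,\dots
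\]
It is continuous, it satisfies $|\nu(s)-s|\le1$, and its Lipschitz constant is at
most $\frac32\,2^K/K$. Let $\bar w(x,y)=\int_0^1w(sx+(1-s)y)\,ds$. Then
$\bar w\le2/T$ and $\varphi(x)-\varphi(y)=(x-y)\,\bar w(x,y)$. Moving each of $x,y$
by at most $T$ changes $\ln\bar w$ by at most $T/M=\eta$. We begin by checking
(a--c) for the antisymmetric function
\[
a_0(x,y)=\arsinh\big(\nu(x-y)\,\bar w(x,y)\big).
\]
We use that $\arsinh$ is 1-Lipschitz and that
$|\arsinh(\lambda s)-\arsinh s|\le|\ln\lambda|$ for $\lambda>0$.

Property (a). The difference in question is at most $\bar w(x,y)$.

Property (b). We can assume $x\ge y$. If $y+j\le x<y+j+1$ with $j$ an integer, then
$gy+j\le gx<gy+j+1$. Besides, $gy+j+1-gx=g(y+j+1)-gx$ is within a factor 2 of
$y+j+1-x$. Therefore $|\nu(gx-gy)-\nu(x-y)|\le1/K$. This contributes at most
$2\eta$, and the change of $\bar w$ contributes at most $\eta$.

Property (c). If $|x-x'|\le2^{-K}$, the change of $\nu$ contributes at most $3\eta$
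and that of $\bar w$ at most $\eta$. Otherwise $x$ and $x'$ lie in the same tail, so
that $|\varphi(x)-\varphi(x')|\le(2M/T)e^{-MK}\le2\eta$. By the proof of (a), it
suffices to see that $\bar w(x,y)\le\eta$ whenever $|x|\ge M^2K$. If
$|x-y|\ge M^2K/2$, then $\int_\R w=4M/T$ gives $\bar w\le8\eta/M$. If not, then
$\bar w\le(2/T)e^{-MK/2}\le4\eta/M$.

In order to obtain monotonicity, we put
\[
b(x,y)=\sup\{a_0(x',y')\mid x'\le x,\ y'\ge y\},\qquad
a(x,y)=\tfrac12\big(b(x,y)-b(y,x)\big).
\]
The function $b$ is non-decreasing in $x$ and non-increasing in $y$. It inherits (a)
because $\arsinh(\varphi(x)-\varphi(y))$ has the same monotonicity. It inherits (b)
because $g$ is an increasing bijection. It inherits (c), in each argument, because a
point lying between two close points is close to both. So $a$ has all the stated
properties.
\end{proof}

\section{The test matrices}

\paragraph{5.1}
Let $F$ be a response function. The function $H=F\circ\sinh$ is continuous, monotone
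and bounded, and hence uniformly continuous. Let $\sigma$ be its modulus of
continuity, and put
\[
\rho=\max\big(\sigma(19\eta),\ \sigma(8/T)/K\big).
\]
Notice that $\rho\to0$ when $K\to\infty$ with $T$ fixed.

A \textbf{point} is an element $p=(x,i)$ of $\R\times\{0,1\}$. Mappings of $\R$ act
on points through the first coordinate. A \textbf{time} is an element $t$ of
$K^{-1}\Z\cap[-T,T]$. At time $t$ the point $p$ has position $p^t=x+it$ and strength
$u^t(p)=\varphi(p^t)$. For integer $t$ we define
\[
\kappa^t(p,q)=H\big(a(p^t,q^t)\big),
\]
and between consecutive integers we interpolate $\kappa^t$ linearly.

Let $X=2^{-K}\Z\cap[-Q,Q]$ and $n=|X|$. Let $r(x)$ be the largest element of $X$
that does not exceed $x$, or $-Q$ if there is none.

\begin{lemma}\label{kappa}
For all points $p,q$, all times $t$ and all deformations $g$:

\textup{(a)} $|\kappa^t(p,q)-F(u^t(p)-u^t(q))|\le\sigma(6/T)$.

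\textup{(b)} $|\kappa^{t+1/K}(p,q)-\kappa^t(p,q)|\le\rho$, provided that $t<T$.

\textup{(c)} $|\kappa^t(rgp,rgq)-\kappa^t(rp,rq)|\le\rho$.
\end{lemma}

\begin{proof}
In one unit of time, $u^t(p)-u^t(q)$ changes by at most $4/T$. Together with
Lemma~\ref{stair}.(a), this gives (a) and (b). It suffices to prove (c) for integer
$t$. In that case $r(x)+it$ is close to $x+it$, and $g(x)+it=g(x+it)$. So the two
values of $a$ differ by at most $8\eta+3\eta+8\eta$.
\end{proof}

\paragraph{5.2}
Let $N'=\lfloor N/2\rfloor\ge n$. We name the options $(j,i)$, with $1\le j\le N'$
and $i\in\{0,1\}$. If $N$ is odd, the remaining option is always treated as a copy
of $(1,0)$.

Consider a set $S\subseteq\{1,\dots,N'\}$ with $n$ elements, enumerated in
increasing order as $(s_x)_{x\in X}$. Let $\xi_S(j)$ be the largest $x$ such that
$s_x\le j$, or $-Q$ if there is none. We place the option $(j,i)$ at the point
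$(\xi_S(j),i)$. The values of $\kappa^t$ between these points form the \textbf{test
matrix} $m^{S,t}\in\Gamma_N$. By Lemma~\ref{kappa}.(a), it lies within $\sigma(6/T)$
of $F[u]$, where $u$ gives each option the strength of its point. By
Lemma~\ref{stair}, it is a convex combination of two strongly transitive matrices
with entries in $F(\R)$.

We say that the option $(s_x,i)$ \textbf{represents} the point $(x,i)$. In the rest
of this section we assume that every test matrix $m$ has been assigned an
$N\times N$ array $E(m)$ with entries in $[0,2]$, and that $\theta>0$ is such that
\begin{equation}\label{theta}
\|m-m'\|\le\rho\ \Longrightarrow\ \|E(m)-E(m')\|\le\theta .
\end{equation}
For $p,q\in X\times\{0,1\}$, we denote by $E^{S,t}(p,q)$ the entry of $E(m^{S,t})$
at the representatives of $p$ and $q$.

We use Ramsey's theorem in the following form \cite{er}. If the $n$-element subsets
of a set with at least $\Ram(n,J)$ elements are coloured with $J$ colours, then some
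subset with $2n$ elements has all its $n$-element subsets of the same colour.
Moreover, $\ls\Ram(n,J)\le C(n+\ls J)$ for an absolute constant $C$.

\begin{lemma}\label{ramsey}
Assume that $N'\ge\Ram(n,J)$, where
$J=(\lfloor2/\theta\rfloor+1)^{4n^2(2TK+1)}$. Then there is a set $S$ such that
\begin{equation}\label{sym}
|E^{S,t}(gp,gq)-E^{S,t}(p,q)|\le3\theta
\end{equation}
for all times $t$, all deformations $g$, and all $p,q$ such that $p,q,gp,gq$ belong
to $X\times\{0,1\}$. If $E^{S,t}$ does not depend on $S$, it suffices that
$N'\ge2n$.
\end{lemma}

\begin{proof}
Colour each $S$ with the list of all the integers
$\lfloor E^{S,t}(p,q)/\theta\rfloor$. Under either hypothesis there is a set $W$
with $2n$ elements whose $n$-element subsets have the same colour. Let $S$ be one of
these subsets.

Given $g$, put $Y=X\cup g^{-1}X$ and choose an increasing injection $\iota:Y\to W$.
Let $\zeta(j)$ be the largest $y\in Y$ such that $\iota(y)\le j$, or $\min Y$ if
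there is none. The sets $S_1=\iota(X)$ and $S_2=\iota(g^{-1}X)$ satisfy
\[
\xi_{S_1}=r\circ\zeta,\qquad \xi_{S_2}=r\circ g\circ\zeta .
\]
So Lemma~\ref{kappa}.(c) gives $\|m^{S_1,t}-m^{S_2,t}\|\le\rho$. Now, the option
that represents $p$ for $S_1$ is the one that represents $gp$ for $S_2$, and
similarly for $q$. By (\ref{theta}),
$|E^{S_2,t}(gp,gq)-E^{S_1,t}(p,q)|\le\theta$. Replacing $S_1$ and $S_2$ by $S$
alters each term by less than $\theta$.
\end{proof}

\paragraph{5.3}
The next lemma is the sliding argument of \S\,2.1. We call \textbf{marked} the
points $x_j=(j/4,0)$ and $y_j=(j/4,1)$, for $0\le j\le4T+1$.

\begin{lemma}\label{slide}
Let $S$ satisfy \textup{(\ref{sym})}, and write $E^t=E^{S,t}$. Let $\gamma>0$.
Assume that for every time $t$ there is a real function $h^t$ on the marked points
such that:

\textup{(i)} $\min\big(E^t(y_0,x_1),E^t(x_1,y_0)\big)=0$.

\textup{(ii)} $h^t(p)-h^t(q)\le E^t(p,q)$.

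\textup{(iii)} $h^t(p)-h^t(x_1)$ is at least $\gamma$ when $u^t(p)-u^t(x_1)\ge1$,
and it is at most $-\gamma$ when $u^t(p)-u^t(x_1)\le-1$.

\noindent Then $\gamma\le40\,T\theta$.
\end{lemma}

\begin{proof}
On $[-T-1,T+1]$ we have $w\ge3/(2T)$. So two positions in this interval that are at
least $T-1/4$ apart have strengths at least 1 apart. By (ii) and (iii), it follows
that $E^T(y_0,x_1)>0$ and $E^{-T}(x_1,y_0)>0$. By (i), $E^{-T}(y_0,x_1)=0$.

Let $t<T$ be the last time at which $E^t(y_0,x_1)=0$. Then (i) gives
$E^{t+1/K}(x_1,y_0)=0$. By Lemma~\ref{kappa}.(b) and (\ref{theta}), we get
$E^t(x_1,y_0)\le\theta$.

Let $g$ be the deformation that fixes $0$, sends $1/4$ to $1/2$, and is affine on
$[0,1/4]$ and on $[1/4,1]$. Then (\ref{sym}) gives $E^t(x_2,y_0)\le4\theta$. For
$0\le j<4T$, the translation by $j/4$ is also a deformation. Therefore
\[
E^t(x_{j+2},y_j)\le7\theta,\qquad E^t(y_j,x_{j+1})\le3\theta .
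\]
By (ii), $h^t(x_{j+2})-h^t(x_{j+1})\le10\,\theta$. Adding these inequalities and
using (iii), we obtain $\gamma\le h^t(x_{4T+1})-h^t(x_1)\le40\,T\theta$.
\end{proof}

\section{Chaining}

In order to cover ranking votes we need the following fact.

\begin{lemma}\label{rankings}
Every $m\in\Sigma_N$ with $\|m\|\le1/3$ is a convex combination of the margin
matrices of strict rankings.
\end{lemma}

\begin{proof}
Number the options so that the rows of $m$ do not increase. Then $3m$ is the
average, over $\tau\in[0,1]$, of the antisymmetric matrices $s$ whose entry for
$x<y$ is 1 if $3m_{xy}>\tau$ and 0 otherwise. It suffices to deal with $s/3$ for a
fixed $\tau$.

Let $B_1$ consist of the first option and all those tied with it in $s$. Let $B_2$
be formed in the same way from the remaining options, and so on. By monotonicity,
these blocks are intervals, $s$ vanishes inside each of them, and $s_{xy}=1$
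whenever $x\in B_i$, $y\in B_j$ and $j\ge i+2$. Let $b$ be the matrix that orders
the blocks and ties the members of each block. Let $s'$ agree with $s$ inside
$B_1\cup B_2$, $B_3\cup B_4,\dots$ and with $b$ elsewhere. Let $s''$ be defined
likewise with $B_2\cup B_3$, $B_4\cup B_5,\dots$ Then $s=s'+s''+(-b)$.

Each of these three terms is the mean of two strict rankings. This is clear for
$-b$. For $s'$ and $s''$ it suffices to treat one double block $B_i\cup B_{i+1}$.
One ranking lists $B_i$ backwards and then $B_{i+1}$ backwards. The other keeps the
order inside each block, and puts $x\in B_i$ before $y\in B_{i+1}$ exactly when
$s_{xy}=1$, which is possible by monotonicity.
\end{proof}

\begin{theorem}\label{main}
Let $F$ be any response function. Then no method satisfies both \textup{A} and
\textup{B}.

More strongly, let $\beta>0$, and let $\mathcal D_N$ consist of the matrices that
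lie within $\beta$ of some $F[u]$ and are convex combinations of two strongly
transitive matrices with entries in $F(\R)$. Then no sequence of mappings
$P:\mathcal D_N\to\Sigma_N$ satisfies both \textup{A} and \textup{B}. If
$|F|\le1/3$, every member of $\mathcal D_N$ is the margin matrix of a distribution
of strict rankings.
\end{theorem}

\begin{proof}
The last statement follows from Lemma~\ref{rankings}. Assume that
$P:\mathcal D_N\to\Sigma_N$ satisfies A and B. Replacing $F(s)$ by $F(\ell s)$, we
can assume $\ell=1$. We can also assume $\omega(s)>0$ for $s>0$. Fix $T$ so large
that
\begin{equation}\label{T}
\sigma(6/T)\le\beta,\qquad \omega(\sigma(6/T))\le c/2 .
\end{equation}
Then the test matrices belong to $\mathcal D_N$, for any $K$. Take
$E(m)=\delta_{Pm}$, which satisfies (\ref{theta}) with $\theta=2\omega(\rho)$. For
$N$ large enough, Lemma~\ref{ramsey} provides a set $S$. Identifying points with
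their representatives, we put $h^t(p)=(Pm^{S,t})_{p\,x_1}$.

Let us check the hypotheses of Lemma~\ref{slide}. Condition (i) holds because
$Pm^{S,t}\in\Sigma_N$, and (ii) holds by the definition of the excess. By (\ref{T}),
$Pm^{S,t}$ lies within $c/2$ of $PF[u]$, where $u$ are the strengths at time $t$.
Since $h^t(x_1)=0$, condition B gives (iii) with $\gamma=c/2$. We conclude that
\[
c\le160\,T\,\omega(\rho).
\]
This holds for every $K$. Letting $K\to\infty$ we obtain a contradiction.
\end{proof}

In particular, the theorem applies to every way of fitting Zermelo's model that is
exact on exact data, be it maximum likelihood, least squares or any other. The
fitted probabilities are never continuous uniformly in $N$, not even near the model.

\begin{theorem}\label{lower}
Let $F(s)$ be $\tanh(s/2)$ or $\langle s\rangle_{-1}^1$. Let $P$ be a method that
satisfies \textup{B}, and let $L$ be its Lipschitz constant on $\Gamma_N$. There is
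$c_1>0$ such that the following holds for all $N$ beyond a certain threshold, where
$c_1$ and the threshold depend only on $c$ and $\ell$:

\textup{(a)} $L\ge c_1\log\ls N$.

\textup{(b)} If $P$ is copy invariant, then $L\ge c_1\log N$.

\noindent In particular, both statements hold for retractions, with absolute
constants.
\end{theorem}

\begin{proof}
Rescale $F$ so that $\ell=1$. For both functions, $H$ is then Lipschitz, say
$\sigma(s)\le Bs$ with $B\ge1$. So $\rho\le19B\eta$. Necessarily $c\le1$. We can
assume $L$ finite, and it suffices to bound $\max(L,1)$, which we denote again by
$L$. Take
\[
T=\lceil12BL/c\rceil,\qquad K=\lceil3041\,BL/c\rceil,\qquad\theta=38BL\eta .
\]
With $E$ and $h^t$ as in the preceding proof, (\ref{theta}) and (i--iii) hold with
$\gamma=c/2$. However, $40\,T\theta=1520\,BL/K<\gamma$. So no set $S$ satisfies
(\ref{sym}), and Lemma~\ref{ramsey} gives $N'<\Ram(n,J)$. Now,
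$n=2^{K+1}Q+1\le2^{O(L)}$, and $\log J$ is bounded by a polynomial in $n$. Hence
$\ls N=O(n)\le2^{O(L)}$, which is (a).

Every $m^{S,t}$ is obtained by making copies in the matrix of $\kappa^t$ on
$X\times\{0,1\}$. So, under copy invariance, $E^{S,t}$ does not depend on $S$. In
this case Lemma~\ref{ramsey} gives $N'<2n\le2^{O(L)}$, which is (b).

A retraction satisfies B for $F(s)=\langle s\rangle_{-1}^1$ with $c=\ell=1$.
\end{proof}

\section{Seriation}

A \textbf{dissimilarity} will be a symmetric matrix with zero diagonal and entries
in $[0,1]$. If it satisfies the triangle inequality we call it a metric; so zero
distances are allowed. A dissimilarity $D$ is \textbf{Robinson} when there is a
total order such that $D_{xz}\ge\max(D_{xy},D_{yz})$ whenever $y$ lies between $x$
and $z$. Examples are the ultrametrics and the \textbf{truncated line metrics}
$\min(1,|u_x-u_y|)$. The single-link method is a 1-Lipschitz retraction onto the
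former.

\begin{theorem}\label{seriation}
No sequence of mappings from the metrics on $N$ objects to the Robinson
dissimilarities on the same objects is stable, in the sense of \textup{A}, and fixes
every truncated line metric.
\end{theorem}

\begin{proof}
Assume that $\Pi$ is such a sequence. The mapping
$D\mapsto(\max_z|D_{xz}-D_{yz}|)$ is a 2-Lipschitz retraction of the dissimilarities
onto the metrics. By composing with it, we can assume that $\Pi$ is defined on all
dissimilarities, with a modulus of continuity $\omega$.

Take $F(s)=\langle s/20\rangle_{-1}^1$. Fix $T$ so that $\sigma(6/T)$ and
$\omega(\sigma(6/T))$ are at most $1/80$. For a test matrix $m$, let $D$ be the
image by $\Pi$ of $(|m_{xy}|)$. If $u$ are the corresponding strengths, we have
\begin{equation}\label{near}
\big|20\,m_{xy}-\langle u_x-u_y\rangle_{-20}^{20}\big|\le\tfrac14,\qquad
\big|20\,D_{xy}-\min(20,|u_x-u_y|)\big|\le\tfrac14 .
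\end{equation}
We compare two options as they are seen from far below. More precisely, with
$\psi(s)=\langle20s-4\rangle_0^1$, we put
\[
E(m)_{xy}=\max_z\ \psi(m_{xz})\,\psi(m_{yz})\,(D_{xz}-D_{yz})^+ .
\]
This satisfies (\ref{theta}) with $\theta=2\omega(\rho)+40\rho$. Take $N$ and $S$ as
in Lemma~\ref{ramsey}, and identify points with their representatives. We proceed to
check the hypotheses of Lemma~\ref{slide} at a given time.

Condition (i). The strengths of $x_1$ and $y_0$ differ by less than 3, so
$20D_{x_1y_0}<3.25$. Let $Z$ be the set of options whose strength lies at least
$3.75$ below both of them. By (\ref{near}), only the members of $Z$ contribute to
the two entries in question, and each $z\in Z$ has $20D_{zx_1}\ge3.5$ and
$20D_{zy_0}\ge3.5$. Consider a Robinson order for $D$. No member of $Z$ can lie
between $x_1$ and $y_0$. On the other hand, if $Z$ is listed by strength, two
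consecutive members $z,z'$ differ in strength by at most 1. So $20D_{zz'}\le1.25$,
and neither $x_1$ nor $y_0$ can lie between them. Therefore the whole of $Z$ lies on
one side of both $x_1$ and $y_0$. It follows that $D_{x_1z}-D_{y_0z}$ does not
change sign on $Z$, which gives (i).

Conditions (ii) and (iii). The marked points have strengths in $[-2,5]$. Since
$\varphi(-Q)<-9$, there is an option $z_0$ with strength in $[-9,-8]$. Put
$h^t(p)=D_{pz_0}$. By (\ref{near}), $\psi(m_{pz_0})=1$ for every marked $p$, which
gives (ii). Also, $20\,h^t(p)$ is within $1/4$ of $u_p-u_{z_0}$, which gives (iii)
with $\gamma=1/40$.

So $1/40\le40\,T\theta$ for every $K$. This is impossible, since $\theta\to0$ as
$K\to\infty$.
\end{proof}

\section{Landmarks}

We turn now to the upper bound. The notation of sections 4--7 is no longer in force.
In this section the options are numbered as $A=\{0,\dots,N-1\}$. Two non-decreasing
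sequences $(\mu_0,\dots,\mu_n)$ and $(\mu'_0,\dots,\mu'_n)$ are called
\textbf{interlaced} when $\mu_j\le\mu'_{j+1}$ and $\mu'_j\le\mu_{j+1}$ for all
$j<n$.

\begin{lemma}\label{interior}
There are an integer $n\ge0$, with $n+2\le2^{\ls N+2}$, and a mapping $\psi$ from
the non-decreasing sequences $(\mu_0,\dots,\mu_n)$ in $A$ to $A$, such that:

\textup{(a)} $\mu_0\le\psi(\mu)\le\mu_n$.

\textup{(b)} $\psi$ takes at most $3^{\ls N+2}$ values on any family of pairwise
interlaced sequences.
\end{lemma}

\begin{proof}
For $N\le3$ we take $n=0$ and $\psi(\mu)=\mu_0$, which has at most 3 values. For
$N>3$, let $b=\lceil\log_2N\rceil$. Assume that we have a mapping $\psi'$ for the
set $\{0,\dots,b\}$, with last index $n$ and at most $k$ values on each interlaced
family. We will produce one for $A$, with last index $2n+2$ and at most $3k$ values.

A block of level $l$ is a set of the form $\{i2^l,\dots,(i+1)2^l-1\}$. Given
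$(\mu_0,\dots,\mu_{2n+2})$ and $0\le j\le n$, let $\nu_j$ be the least level of a
block that contains $\mu_{n-j}$ and $\mu_{n+2+j}$. The sequence $\nu$ is
non-decreasing, with values in $\{0,\dots,b\}$. Put $l=\psi'(\nu)$. Since
$l\ge\nu_0$, there is a block $B$ of level $l$ that contains $\mu_n$ and
$\mu_{n+2}$. If $l<\nu_n$ or $l=0$, one of the two ends of $B$ lies in
$[\mu_0,\mu_{2n+2}]$. If $l=\nu_n\ge1$, the last element of the first half of $B$
lies there. We take such an element as $\psi(\mu)$.

Let $\mu$ and $\mu'$ be interlaced. For $j<n$ we have
$[\mu_{n-j},\mu_{n+2+j}]\subseteq[\mu'_{n-j-1},\mu'_{n+3+j}]$, and symmetrically. So
$\nu$ and $\nu'$ are interlaced, and an interlaced family produces at most $k$
values of $l$. Furthermore, $\mu_n\le\mu'_{n+1}\le\mu_{n+2}$ shows that $B$ contains
$\mu'_{n+1}$. So, within the family, $l$ determines $B$. This leaves at most $3k$
values for $\psi$.

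After $h$ steps of this recursion we have $n+2=2^{h+1}$ and at most $3^{h+1}$
values. Let $t_0=1$ and $t_{j+1}=2^{t_j}$. If $N\le4t_{j+1}$, then
$b+1\le t_j+3\le4t_j$. So at most $\ls N$ steps bring the size of the set down to 4
or less, and one more brings it to 3 or less.
\end{proof}

From now on we put
\[
R=n+2\le2^{\ls N+2},\qquad k=3^{\ls N+3}.
\]
A \textbf{view} is a vector $\xi\in[-R,R]^A$ with at least one zero coordinate. One
can think of it as giving the heights of all options relative to one of them. A
\textbf{landmark} is a function of the form $\xi\mapsto\max_{z\in V}\xi_z$ or
$\xi\mapsto\min_{z\in V}\xi_z$, where $V$ is a non-empty subset of $A$.

\begin{lemma}\label{landmark}
Every view $\xi$ can be assigned a landmark $\lambda=\Psi(\xi)$ so that:

\textup{(a)} $|\lambda(\xi)|\le R-1$.

\textup{(b)} $\Psi$ takes at most $k$ values on any set of views of diameter at
most~$1$.
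\end{lemma}

\begin{proof}
For $0\le j\le n$, let $\mu_j$ be the least $z$ such that $|\xi_z|\le n+1-j$. This
sequence is non-decreasing, and views at distance at most 1 give interlaced
sequences. Let $s=\psi(\mu)$. If $s=\mu_n$, we take as $\lambda$ the coordinate
$\xi_s$. Otherwise $|\xi_z|>1$ for all $z\le s$. In this case we take the maximum
over $\{z\le s\mid\xi_z<0\}$ if $\xi_{\mu_0}<0$, and the minimum over
$\{z\le s\mid\xi_z>0\}$ if $\xi_{\mu_0}>0$. Since $\mu_0\le s$, (a) holds. If two
views at distance at most 1 fall in the second case with the same $s$, their
coordinates have the same signs for $z\le s$. So each value of $s$ accounts for at
most three landmarks, which gives (b).
\end{proof}

\section{The retraction}

\paragraph{9.1}
The \textbf{defect} of a matrix $m\in\Gamma_N$ is
\[
\eps=\eps(m)=\max_{x,y}\,\min\big(\delta_m(x,y),\delta_m(y,x)\big).
\]
It is 2-Lipschitz and it vanishes exactly on $\Sigma_N$. In \S\,9.1--9.2 we assume
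$\eps>0$, and we put
\[
d(x,y)=\delta_m(x,y)/\eps,\qquad \bar d(x,y)=\max(d(x,y),d(y,x)).
\]
We will use repeatedly the triangle inequality for $d$, together with the fact that
$d(x,y)>1$ implies $d(y,x)\le1$.

A function of $m$ will be said to have \textbf{sensitivity} $O(B)$ when every
$m\notin\Sigma_N$ has a neighbourhood where it is Lipschitz with constant
$CB/\eps(m)$, for an absolute constant $C$. For instance, if $v$ is 4-Lipschitz and
$B\ge1$, then $\langle v/\eps\rangle_{-B}^B$ has sensitivity $O(B)$.

We associate each option $x$ with the view $\xi^x$ given by
\[
\xi^x_z=\big\langle\,(d(z,x)-d(x,z))/50\,\big\rangle_{-R}^{R}.
\]
For each landmark $\lambda$ in the range of $\Psi$ we define
\begin{gather*}
w_\lambda(z)=\big(1-4\operatorname{dist}(\xi^z,\Psi^{-1}(\lambda))\big)^+,\qquad
\chi(x,z)=\langle2-d(z,x)\rangle_0^1,\\
c_\lambda(x)=\max_z\,w_\lambda(z)\,\chi(x,z).
\end{gather*}
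The numbers $c_\lambda(x)$ lie in $[0,1]$ and have sensitivity $O(R)$.

\begin{lemma}\label{cuts}
\textup{(a)} If $d(x,y)\ge3$, then $c_\lambda(x)\ge c_\lambda(y)$ for all $\lambda$.

\textup{(b)} If $\bar d(x,y)\le4$, then $c_\lambda(x)\ne c_\lambda(y)$ for at most
$k$ landmarks.

\textup{(c)} For every $x$ there is a $\lambda$ such that $c_\lambda(x)=1$, and
$c_\lambda(y)=0$ whenever $d(x,y)\ge100R+4$.
\end{lemma}

\begin{proof}
Part (a). If $\chi(x,z)<1$, then $d(z,x)>1$. So $d(x,z)\le1$ and $d(z,y)\ge2$, that
is, $\chi(y,z)=0$. Therefore $\chi(x,z)\ge\chi(y,z)$ for all $z$.

Part (b). If $d(z,x)\ge6$, then $d(z,y)\ge2$, and $\chi(x,z)=\chi(y,z)=0$. If
$d(x,z)\ge6$, then $d(y,z)\ge2$, and $\chi(x,z)=\chi(y,z)=1$. So
$c_\lambda(x)\ne c_\lambda(y)$ requires some $z$ with $\bar d(x,z)<6$ and
$w_\lambda(z)>0$. Since $\|\xi^x-\xi^z\|\le2\bar d(x,z)/50<1/4$, the landmark
$\lambda$ is then assigned to a view within $1/2$ of $\xi^x$. These views form a set
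of diameter at most 1, so Lemma~\ref{landmark}.(b) applies.

Part (c). Take $\lambda=\Psi(\xi^x)$. Then $w_\lambda(x)=\chi(x,x)=1$, so
$c_\lambda(x)=1$. Let $x'$ be any option with $w_\lambda(x')>0$. By
Lemma~\ref{landmark}.(a), $\lambda(\xi^x)>-R$ and $\lambda(\xi^{x'})<R$. Whether
$\lambda$ is a maximum or a minimum, it follows that some $z$ satisfies both
$\xi^x_z>-R$ and $\xi^{x'}_z<R$. Then $d(x,z)$ and $d(z,x')$ are at most $50R+1$, so
that $d(x,x')\le100R+2$. If $d(x,y)\ge100R+4$, we get $d(x',y)\ge2$ and
$\chi(y,x')=0$.
\end{proof}

\paragraph{9.2}
So far we have used a numbering of the options. In order to restore the symmetry, we
repeat the construction for every numbering $\pi$, which gives functions
$c^\pi_\lambda$. The \textbf{height} $f$ and the \textbf{cuts} $c$ are defined by
\[
f=\frac1{N!}\sum_\pi\sum_\lambda c^\pi_\lambda,\qquad
c=\frac1{N!}\sum_\pi c^\pi_{\lambda(\pi)},
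\]
where there is one cut for each way of choosing a landmark $\lambda(\pi)$ for every
$\pi$. The set of these choices does not depend on $m$. By Lemma~\ref{cuts}.(a),
every cut satisfies
\begin{equation}\label{dom}
0\le c(x)-c(y)\le f(x)-f(y)\qquad\text{whenever }d(x,y)\ge3 .
\end{equation}

Differences of height between distant options can be very sensitive to $m$. The
following formulas use the order given by $f$ without depending on such differences:
\[
\widetilde c(x)=\max_z\big(c(z)-(f(z)-f(x))^+\big),\qquad
e(x,y)=\max_c\big(\widetilde c(x)-\widetilde c(y)\big)^+ .
\]
Notice that $c\le\widetilde c\le1$, $0\le e\le1$ and $e(x,x)=0$. Let
$\Lambda=100R+7$.

\begin{lemma}\label{gap}
\textup{(a)} If $f(x)\ge f(x')$, then $e(x,y)\ge e(x',y)$ and $e(y,x)\le e(y,x')$
for all $y$.

\textup{(b)} If $d(x,y)\ge\Lambda$, then $e(x,y)=1$.

\textup{(c)} $e(x,y)$ has sensitivity $O(kR)$.
\end{lemma}

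\begin{proof}
Part (a) holds because $\widetilde c(x)$ is a non-decreasing function of $f(x)$.

For the other two parts, we notice that the maximum that defines $\widetilde c(x)$
is attained at some $z$ with $\bar d(x,z)<3$. In fact, $z=x$ gives the value $c(x)$.
If $d(z,x)\ge3$, the right-hand inequality of (\ref{dom}) shows that $z$ gives at
most $c(x)$. If $d(x,z)\ge3$, the left-hand inequality shows the same.

Part (b). For each $\pi$, choose $\lambda(\pi)$ as in Lemma~\ref{cuts}.(c). The
resulting cut has $c(x)=1$. It vanishes at every $z$ with $\bar d(y,z)<3$, since
then $d(x,z)\ge100R+4$. So $\widetilde c(x)=1$ and $\widetilde c(y)=0$.

Part (c). Take a neighbourhood of $m$ on which every value of $\bar d$ varies by
less than 1. There, $\widetilde c(x)$ is a maximum over a fixed set of options $z$
that satisfy $\bar d(x,z)\le4$ throughout. When $f(z)-f(x)$ is compared at two
matrices of this neighbourhood, Lemma~\ref{cuts}.(b) leaves at most $2k$ terms for
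each $\pi$, each of them with sensitivity $O(R)$. The remaining operations are
averages, maxima and a bounded number of differences.
\end{proof}

\paragraph{9.3}
We can now prove the upper bound in (\ref{bounds}).

\begin{theorem}\label{upper}
For every $N$ there is a retraction $P:\Gamma_N\to\Sigma_N$ that commutes with the
permutations of the options and has Lipschitz constant at most $C_1\,12^{\ls N}$,
where $C_1$ is an absolute constant.
\end{theorem}

\begin{proof}
If $\eps=0$ we put $Pm=m$. Otherwise we put $(Pm)_{xy}=(b_{xy}-b_{yx})/2$, where
\begin{equation}\label{env}
b_{xy}=\max\big\{\,m_{pq}-2\Lambda\eps\,(e(p,x)+e(y,q))\ \big|\
e(p,x)<1,\ e(y,q)<1\,\big\}.
\end{equation}
This is a softened counterpart of the extremum over a rectangle that appears in
(\ref{clc}). The construction commutes with permutations, since all numberings enter
it alike.

Step (1): \emph{$Pm\in\Sigma_N$.} The pair $pq=xy$ is allowed in (\ref{env}), so
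$m_{xy}\le b_{xy}\le1$ and $Pm\in\Gamma_N$. Let $f(x)\ge f(x')$. By
Lemma~\ref{gap}.(a), every pair that is allowed for $b_{x'y}$ is allowed for
$b_{xy}$, with a penalty that is not larger. So $b_{xy}\ge b_{x'y}$, and similarly
$b_{yx}\le b_{yx'}$. Therefore the rows of $Pm$ are ordered by height.

Step (2): \emph{$\|Pm-m\|\le\Lambda\eps$.} By Lemma~\ref{gap}.(b), an allowed pair
has $d(p,x)<\Lambda$ and $d(y,q)<\Lambda$. Hence
\begin{equation}\label{cap}
m_{pq}-m_{xy}=(m_{pq}-m_{xq})+(m_{yx}-m_{qx})\le2\Lambda\eps .
\end{equation}
So $0\le b_{xy}-m_{xy}\le2\Lambda\eps$, which gives the claim.

Step (3): \emph{outside $\Sigma_N$, $P$ is locally Lipschitz with constant
$O(kR^2)$.} We have
\[
b_{xy}=\max_{p,q}\big(\min(m_{pq},\,m_{xy}+2\Lambda\eps)
-2\Lambda\eps\,(e(p,x)+e(y,q))\big),
\]
where $p$ and $q$ are now unrestricted. In fact, the terms of the allowed pairs are
unchanged, by (\ref{cap}), and the other terms are at most $m_{xy}$. By
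Lemma~\ref{gap}.(c), the products $\eps\,e(\cdot,\cdot)$ are locally Lipschitz with
constant $O(kR)$. Since $\Lambda=O(R)$, the claim follows.

Step (4): \emph{the global bound.} Let $m,m'\in\Gamma_N$. If the segment between
them avoids $\Sigma_N$, it suffices to apply step (3) along it. Otherwise it
contains some $m''\in\Sigma_N$. Then $\eps(m)\le2\|m-m''\|$, and step (2) gives
$\|Pm-m''\|\le(2\Lambda+1)\|m-m''\|$. The same holds for $m'$, and adding both
inequalities gives $\|Pm-Pm'\|\le(2\Lambda+1)\|m-m'\|$. Finally,
$kR^2=O(3^{\ls N}4^{\ls N})$.
\end{proof}

\remarks
1. The theorem shows that the very large sets of options used in \S\,5 cannot be
avoided. In order to exclude a Lipschitz constant $L$ for all retractions, $N$ must
exceed a tower of twos whose height is of order $\log L$.

2. By Theorem~\ref{lower}.(b), these retractions are not copy invariant. They are
not claimed to satisfy a majority principle, nor to be computable in polynomial
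time.

3. The exact order of $L(N)$ within the bounds (\ref{bounds}) remains open, and so
does the exact order under copy invariance. Also, our notion of stability refers to
the distance between margin matrices. We have not settled the weaker requirement
that concerns only the alteration of a small fraction of ranking ballots.

\end{document}
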